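\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\mainmatter

\title{Near-First-Best Revenue in Quasi-Proportional Auctions with Bidders Who Learn Their Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-First-Best Revenue with Bidders Who Learn Their Values}
\institute{}
\maketitle

\begin{abstract}
In a quasi-proportional auction with exponent $p$, a bid $b$ wins with probability proportional to $b^p$. We study repeated auctions of this kind among $n\ge2$ bidders whose values lie in $[0,1]$ and are learned only by winning. We keep the allocation rule and change the payment rule, so that small shares are sold at a discount. The resulting auction uses no prior, no reserve price and no history. Suppose that values are fixed, and that each bidder keeps a running average of her own outcomes and best-responds to the previous round. We show that expected revenue over $T$ rounds is then at least the \emph{entire surplus available under full information}, less $O(\sqrt{nT}\log T)$. Welfare obeys the same bound, and every mechanism loses $\Omega(\sqrt{nT})$ in welfare. If values change arbitrarily and bidders play the one-round equilibrium for estimates with total squared Hellinger error at most $E$, the loss is $O(\sqrt{nTE\log(T/E)})$. For long horizons this is optimal up to a constant in a class of scale-free payment rules. A square-root bound also holds in every pure public equilibrium among forward-looking bidders who discount the future, learn publicly from a common finite prior, and have values bounded away from zero. In contrast, with three bidders in equilibrium under the usual winners-pay rule, every nondecreasing schedule of exponents has worst-case welfare loss $\Omega(T/\log T)$ for infinitely many $T$.
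\end{abstract}

\section{Introduction}

A quasi-proportional auction \cite{tullock80,mirrokni10} sells an item by lottery among $n\ge2$ bidders. Given positive bids $b_1,\ldots,b_n$ and an exponent $p$, bidder $i$ has weight $w_i=b_i^p$. Her share, or probability of winning, is
\begin{equation}
a_i=\frac{w_i}{w_i+s_i},\qquad\text{where } s_i=\sum_{j\ne i}w_j .
\end{equation}
In the winners-pay version, the winner is charged her bid.

How much can such an auction earn without a prior? Let $v_1\ge v_2$ be the two highest values. Mirrokni et al.\ \cite{mirrokni10} show that revenue can far exceed $v_2$, and they ask for an auction that earns a constant fraction of $v_1$. Nguyen and Vojnovi\'c \cite{nguyen10} prove an upper bound of $o(v_1/\log(v_1/v_2))$ for generalized first-price and truthful auctions. A recent variant of proportional allocation is guaranteed nearly $v_2$ \cite{caragiannis26}. Wen, Bax and Li \cite{wen15} show that no single exponent lets the winners-pay auction beat $v_2$ on all profiles. They end by asking how to run repeated auctions when bidders must receive some allocation to learn their values, and they suggest raising $p$ over time. That setting is our subject.

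Learning is known to be costly in auctions. Truthful pay-per-click auctions lose $\tilde\Theta(T^{2/3})$ over $T$ rounds against second-price revenue \cite{devanur09}, and the same rate governs learning the VCG outcome when bidders do not know their values \cite{kandasamy23}. For welfare alone, square-root regret is attainable by a mechanism that is truthful in expectation \cite{babaioff15}. In these works the auctioneer collects feedback and does the learning. Another line extracts the full surplus from mean-based learners, using a known value distribution and an auction that changes over time \cite{braverman18,cai23}. We seek the full surplus, at the square-root rate, from one fixed auction that collects no feedback.

Our auction is neither truthful nor pay-your-bid. Let $p\ge1$ and $\epsilon=1/(2np)$. The \emph{discounted auction} has expected payments
\begin{equation}\label{eq:pay}
P_i=s_i^{1/p}\,G(a_i),\qquad
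G(a)=\int_0^a\Big(\frac{x}{1-x}\Big)^{1/p}\Big(1-\epsilon\,\frac{1-x}{x}\Big)_+dx ,
\end{equation}
where $z_+=\max(z,0)$. Only the winner pays, and her price $P_i/a_i$ lies between $0$ and her bid. Without the last factor, (\ref{eq:pay}) is Myerson's truthful payment \cite{myerson81}. That factor makes a share of about $\epsilon$ free and makes further small shares cheap.

The discount has two effects. A weak bidder collects it only by bidding close to the leader, so she holds the price up. She also buys a share that is roughly inversely proportional to the gap between the price and her estimate of her value. This is inverse gap weighting, the bandit exploration rule of Abe and Long \cite{abe99} and Foster and Rakhlin \cite{foster20}. Here it arises from the bidders' own choices.

Both ingredients have precedents. Our passage from estimation error to regret follows \cite{foster20}, in a relative-gap form similar to that of Foster and Krishnamurthy \cite{foster21}. Premium auctions reward a loser for raising the price \cite{goeree04}. When bidders already know each other's values, nearly $v_1$ can be extracted with richer messages, by virtual implementation \cite{abreu92} or by the mechanism of Chen and Micali \cite{chen15}, which asks for beliefs and pays small cash rewards. The discounted auction takes one bid from each bidder and pays nothing out. More importantly, it works when no one knows any value at the start.

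Let values lie in $[0,1]$. By \emph{regret} we mean the full-information surplus minus the smaller of expected revenue and expected welfare. Our results are as follows.
\begin{enumerate}
\item Suppose values are fixed, and each bidder sees only her own shares and outcomes, keeps a running average, and best-responds to recent play. Then the discounted auction has regret $O(\sqrt{nT}\log T)$ (Theorem~\ref{thm:adaptive}). Every mechanism has regret $\Omega(\sqrt{nT})$.
\item Suppose values change arbitrarily, and bidders play the one-round equilibrium for estimates with total error at most $E$. Then regret is $O(\sqrt{nTE\log(T/E)})$ (Corollary~\ref{cor:rates}). For long horizons, no other exponent and function $G$ in (\ref{eq:pay}) improve on this by more than a constant factor under symmetric pure equilibrium play (Theorem~\ref{thm:tight}).
\item Suppose bidders are forward-looking, discount the future, and learn publicly from a common finite prior on values bounded away from zero. Then for large $T$, pure public equilibria exist and all have regret $\tilde O(\sqrt{nT})$ (Theorem~\ref{thm:forward}). Without discounting, a variant has regret of order $T^{2/3}$.
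\item With fixed values, running averages and equilibrium bids, raising $p$ over time gives regret $O(\sqrt{nT}\log T)$ at every horizon in the discounted auction (Corollary~\ref{cor:rates}). In the winners-pay auction with three bidders, every nondecreasing schedule has worst-case regret $\Omega(T/\log T)$ infinitely often (Theorem~\ref{thm:wp}).
\end{enumerate}

\section{Discounting Small Shares}

This section analyzes a single round. We first find best responses and the equilibrium. We then prove an inequality that bounds revenue and exploration together.

Bidder $i$ acts on an estimate $y_i>0$ of her value, so she maximizes $u_i=a_iy_i-P_i$. Bidding $y_i$ guarantees $u_i\ge0$. We write $q_i=y_i^p$, and $R=\sum_iP_i$ for the expected revenue.

\subsection{Best Responses and the Equilibrium}

\begin{lemma}\label{lem:br}
Consider a bidder with estimate $y=q^{1/p}$ whose rivals have total weight $s$. Her utility strictly increases in her weight up to a point $F(q,s)$, and strictly decreases after it. The weight $w=b^p=F(q,s)$ is the unique solution $w\ge q$ of
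\begin{equation}\label{eq:foc}
w\,(1-y/b)=\epsilon s .
\end{equation}
Set $F(q,0)=q$. Then $F$ is continuous, nondecreasing in both arguments, and homogeneous of degree one. Moreover,
\begin{equation}\label{eq:lip}
F(q,s)\ge\max(q,\epsilon s),\qquad |F(q,s)-F(q,s')|\le\frac{|s-s'|}{2n}.
\end{equation}
\end{lemma}
\begin{proof}
Choosing a weight amounts to choosing a share $a\in(0,1)$, with utility $ya-s^{1/p}G(a)$. The continuous function $G'$ is zero at first and then strictly increases to infinity. So utility has a single peak, where $y=s^{1/p}G'(a)=b(1-\epsilon s/w)$. This is (\ref{eq:foc}).

The left side of (\ref{eq:foc}) is $w-q^{1/p}w^{1-1/p}$. It is homogeneous in $(q,w)$, decreasing in $q$, at most $w$, and zero at $w=q$. For $w\ge q$ its derivative in $w$ is at least $1/p$. The remaining claims follow, since $p\epsilon=1/(2n)$. \qed
\end{proof}

For $K\in\{1,9\}$, call the bids \emph{$K$-accurate} if each $w_i$ equals $F(q_i,\hat s_i)$ for some forecast $\hat s_i\in[s_i/K,Ks_i]$. Thus $1$-accurate bids are exactly the pure-strategy Nash equilibria. Define
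\begin{equation}
M=1+2Knp,\qquad \lambda=\frac{3\ln M}{p}.
\end{equation}
Lemmas~\ref{lem:rev} and~\ref{lem:round} hold for both values of $K$. Elsewhere $K=1$ unless we say otherwise.

\begin{lemma}\label{lem:rev}
For any bids and any $B>0$ such that $s_i\ge B^p/M$ for all $i$, we have $R\ge(1-\lambda)\frac{M}{M-1}B$.
\end{lemma}
\begin{proof}
Wherever the integrand in (\ref{eq:pay}) is positive, $x/(1-x)>\epsilon>1/M$. Hence $P_i\ge BM^{-2/p}\int_0^{a_i}(1-\epsilon/x)_+dx$. This integral is convex in $a_i$, so
\[
R\ge BM^{-2/p}\,n\int_0^{1/n}(1-\epsilon/x)_+dx=BM^{-2/p}\Big(1-\frac{1+\ln 2p}{2p}\Big).
\]
Using $M\ge4p$ and $\ln M\ge\ln5>3/2$, we get
\[
\Big(1-\frac1M\Big)\frac RB\ge1-\frac1M-\frac{2\ln M}{p}-\frac{1+\ln 2p}{2p}\ge1-\lambda . \tag*{\qed}
\]
\end{proof}

\begin{theorem}\label{thm:static}
Let $y_1\ge\ldots\ge y_n>0$. The discounted auction has a unique pure-strategy Nash equilibrium, which is continuous in $\mathbf y$. Bids that survive one round of deleting strictly dominated bids give $R\ge(1-\lambda)y_2$. Bids that survive two rounds, including the equilibrium, give $R\ge(1-\lambda)y_1$.
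\end{theorem}
\begin{proof}
By (\ref{eq:lip}), the map $\mathbf w\mapsto(F(q_i,s_i))_i$ contracts $[0,\infty)^n$ by a factor of $1/2$ in the $\ell_1$ norm. So it has a unique fixed point, which is positive and continuous in $\mathbf y$.

By Lemma~\ref{lem:br}, bids below $y_i$ are strictly dominated by $y_i$. Once they are deleted, every $s_i$ is at least $y_2^p$, and $s_j\ge y_1^p$ for $j\ne1$. Weights below $\epsilon y_1^p$ are then strictly dominated. Once those are deleted, every $s_i$ is at least $y_1^p/M$. Apply Lemma~\ref{lem:rev} with $B=y_2$ and $B=y_1$, respectively. \qed
\end{proof}

So when values are known, one large exponent earns nearly the highest value on every profile, even with two bidders.

\subsection{Revenue and Exploration in a Single Round}

When values are unknown, the best bidder may underestimate her value and bid too little. The next lemma shows that she is then likely enough to win, and so to learn.

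\begin{lemma}\label{lem:round}
If the bids are $K$-accurate, then for every bidder $i$ and every $v\ge0$,
\begin{equation}\label{eq:round}
\min\Big(R,\ \sum_ja_jy_j\Big)\ \ge\ (1-\lambda)v-Ma_i\big(\sqrt v-\sqrt{y_i}\big)_+^2 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\lambda\le1$. Let $B=(\sum_jw_j)^{1/p}$, $\eta=\epsilon/K=1/(M-1)$, and $C=(1+\eta)B$. Dividing (\ref{eq:foc}) by $B^p$ gives
\begin{equation}\label{eq:two}
\eta(1-a_j)\le a_j(1-y_j/b_j)\le K\epsilon\qquad\text{for all }j.
\end{equation}
Since $b_j\le B$, the first inequality yields $a_j(1+\eta-y_j/B)\ge\eta$. This is the inverse gap bound
\begin{equation}\label{eq:igw}
a_j\,(1-y_j/C)\ge1/M .
\end{equation}
In particular $y_j<C$ and $a_j\ge1/M$. So every $s_j$ is at least $B^p/M$, and Lemma~\ref{lem:rev} gives $R\ge(1-\lambda)C$.

The second inequality in (\ref{eq:two}), with $b_j=Ba_j^{1/p}$ and convexity, gives
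\[
\sum_ja_jy_j\ge B\big(n^{-1/p}-Kn\epsilon\big)\ge C\Big(1-\frac1M-\frac{\ln n}p-\frac K{2p}\Big)\ge(1-\lambda)C .
\]
The last step uses $M\ge\max(n,4p,1+4K)$ and $\frac14+\frac K2\le2\ln(1+4K)$.

It remains to compare $C$ with $v$. If $v\le C$, we are done. Otherwise, by (\ref{eq:igw}) and the AM--GM inequality,
\[
v-C\le Ma_i(v-C)\Big(1-\frac{y_i}C\Big)=Ma_i\Big(v+y_i-C-\frac{vy_i}{C}\Big)\le Ma_i\big(\sqrt v-\sqrt{y_i}\big)^2 . \tag*{\qed}
\]
\end{proof}

\section{Revenue from Bidders Who Learn}

We now repeat the auction for $T$ rounds. After defining the model, we apply Lemma~\ref{lem:round} to three kinds of bidders.

In round $t$, bidder $i$ has a value $v_{i,t}\in[0,1]$ and an estimate $y_{i,t}>0$. Both may be random and may depend on the past, but they are determined before the lottery that selects the winner $I_t$. Let $i_t^*$ be the lowest-numbered bidder with the highest value. Define
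\[
\OPT=\Ex\sum_t\max_iv_{i,t},\qquad \Rev=\Ex\sum_tR_t,\qquad \Wel=\Ex\sum_tv_{I_t,t},
\]
and $\Reg=\OPT-\min(\Rev,\Wel)$. A bidder learns only when she wins, so we count only the winners' estimation errors:
\begin{equation}
\Err=\Ex\sum_t\big(\sqrt{v_{I_t,t}}-\sqrt{y_{I_t,t}}\big)^2 .
\end{equation}
Let $\Err^*\le\Err$ be the same quantity restricted to rounds with $I_t=i_t^*$.

Our main example is the \emph{stationary model}. Each value $v_i$ is fixed. Whenever bidder $i$ wins, she privately sees an independent outcome from a fixed distribution on $[0,1]$ with mean $v_i$. After $N$ wins with total outcome $S$, her estimate is the running average $(S+1)/(N+2)$.

\begin{lemma}\label{lem:avg}
In the stationary model, under any allocation rule, $\Err^*\le4\ln(T+1)$ and $\Err\le4n\ln(T+1)$.
\end{lemma}
The proof is in the appendix.

\subsection{Equilibrium Bids}

We begin with the solution concept of \cite{mirrokni10,wen15}, applied round by round.

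\begin{theorem}\label{thm:eq}
Run the discounted auction with exponents $1\le p_1\le\ldots\le p_T$, and let $M_t=1+2np_t$. If each round's bids are the equilibrium for the current estimates, then
\[
\Reg\le\sum_{t=1}^T\frac{4\ln M_t}{p_t}+M_T\,\Err^*+p_T\,\Err .
\]
\end{theorem}
\begin{proof}
Fix a round, drop $t$, and let $d_j=|\sqrt{v_j}-\sqrt{y_j}|$. Then
\[
v_j\ge y_j-2d_j\sqrt{y_j}\ge(1-1/p)y_j-pd_j^2 .
\]
Combine this with Lemma~\ref{lem:round} for $i=i^*$ and $v=v_{i^*}$. In any $K$-accurate round, we obtain
\begin{equation}\label{eq:loss}
v_{i^*}-\min\Big(R,\sum_ja_jv_j\Big)\le\frac{4\ln M}{p}+Ma_{i^*}d_{i^*}^2+p\sum_ja_jd_j^2 .
\end{equation}
Sum over rounds and take expectations, recalling that $j$ wins with probability $a_j$. \qed
\end{proof}

Substituting exponents, and using Lemma~\ref{lem:avg}, gives the following rates.

\begin{corollary}\label{cor:rates}
Assume equilibrium bids in every round.
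\begin{enumerate}
\item Let $E\ge1$, $T\ge2nE$, and $p=\sqrt{T\ln(T/E)/(nE)}$. If $\Err\le E$, then $\Reg=O(\sqrt{nTE\log(T/E)})$.
\item In the stationary model, the schedule $p_t=\max(1,\sqrt{t/n})$ gives $\Reg=O(\sqrt{nT}\log T)$ for all $T\ge n$ simultaneously.
\end{enumerate}
\end{corollary}

The first part allows values to depend on contexts that the auctioneer never sees. Past bids may then say nothing about the right price for the current item.

\subsection{Bidders Who Know Nothing About Their Rivals}

Equilibrium play presumes that bidders anticipate each other's bids. We now drop this assumption. After each round, a bidder is told her own share, from which she can compute $s_i=w_i(1-a_i)/a_i$.

Call bidder $i$ \emph{adaptive with recall $D$} if she bids her estimate in round $1$ and afterwards uses the weight $F(q_{i,t},\hat s_{i,t})$. Here her forecast $\hat s_{i,t}$ may be any number between the least and the greatest of the values $s_{i,\tau}$ with $\max(1,t-D)\le\tau<t$. This definition is in the spirit of \cite{milgrom90}. It covers best responses to the last round ($D=1$), delayed information, and moving averages. Let
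\[
V=\sum_{t=2}^T\max_i\big|\ln(y_{i,t}/y_{i,t-1})\big|
\]
be the total movement of the estimates.

\begin{lemma}\label{lem:track}
If $p$ is constant and all bidders are adaptive with recall $D$, then the bids are $9$-accurate in all but at most $D(3+32pV)$ rounds.
\end{lemma}

The proof is in the appendix. Its idea is that, by (\ref{eq:lip}), weight inherited from earlier rounds decays geometrically, and only movement in the estimates can replenish it. We can now prove our main result.

\begin{theorem}\label{thm:adaptive}
Run the discounted auction with a constant exponent $p\ge1$, and let $M=1+18np$. If all bidders are adaptive with recall $D$, then
\[
\Reg\le\frac{4T\ln M}{p}+M\,\Err^*+p\,\Err+D\,(3+32p\,\Ex V).
\]
In the stationary model with $T\ge n$ and $p=\sqrt{T/n}$, expected revenue and expected welfare are therefore both at least
\[
T\max_iv_i-O\big(D\sqrt{nT}\log T\big).
\]
\end{theorem}
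\begin{proof}
Use (\ref{eq:loss}) with $K=9$ in the $9$-accurate rounds. In every other round the left side of (\ref{eq:loss}) is at most $1$, and Lemma~\ref{lem:track} counts those rounds. This gives the first bound.

In the stationary model, the numerator and denominator of each estimate are nondecreasing and stay in $[1,T+1]$. Hence $V\le2n\ln(T+1)$. Lemma~\ref{lem:avg} bounds the error terms. \qed
\end{proof}

\subsection{Forward-Looking Bidders}

A forward-looking bidder may bid high to learn, or to keep a rival from learning. We study these incentives with public learning, as in Bergemann and V\"alim\"aki \cite{bergemann96}, and with discounting bidders, as in Amin et al.\ \cite{amin13}.

The array $(v_{i,t})$ is drawn from a prior on a finite set $\Theta\subset[\ell,1]^{n\times T}$, where $\ell>0$. The bidders know the prior but not the draw. Each win produces a Bernoulli outcome whose mean is the winner's value. All bidders see the winners and outcomes, while bids and payments are sealed. The estimate $y_{i,t}$ is the posterior mean of $v_{i,t}$.

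Each bidder maximizes expected value minus payments, discounted by $\gamma\in[0,1]$ per round. Let $H=\sum_{k=0}^{T-1}\gamma^k$. A \emph{pure public equilibrium} assigns bids to each public history so that no bidder gains by deviating after any history. Regret remains undiscounted and is averaged over the prior.

\begin{theorem}\label{thm:forward}
Let the exponent be constant, with $4\lambda H\le\ell$. Then a pure public equilibrium exists, and every such equilibrium has
\[
\Reg\le5\lambda HT/\ell+M\ln|\Theta| .
\]
\end{theorem}

For fixed $n$, $\ell$ and $\gamma<1$, the exponent $p=\sqrt{T/n}$ meets the condition once $T$ is large. Regret is then $O\big(\sqrt{nT}\,(H\ell^{-1}\log T+\log|\Theta|)\big)$. Without discounting, we obtain a weaker rate from a variant of the auction.

\begin{corollary}\label{cor:patient}
Let $T>n$, and take $p$ so large that $5\lambda T^2\le\ell$. After the bids in each round, with probability $\rho=(n/T)^{1/3}$, publicly cancel the auction and give the item to a uniformly random bidder for free. For every $\gamma\in[0,1]$, a pure public equilibrium exists, and every such equilibrium has $\Reg\le1+(2+\ln|\Theta|)\,n^{1/3}T^{2/3}$.
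\end{corollary}
Both proofs are in the appendix.

\section{Regret Lower Bounds}

This section gives lower bounds for three classes of mechanisms, from the widest to the narrowest. The two theorems are proved in the appendix.

\subsection{Arbitrary Mechanisms}

We use the following result of Auer et al.\ \cite[Theorem 5.1 and its proof]{auer02}. Let $T\ge n$. Give one uniformly random arm Bernoulli rewards with mean $\frac12+\frac14\sqrt{n/T}$, and give the other $n-1$ arms Bernoulli rewards with mean $\frac12$. Then every bandit policy earns, in expectation, at least $\sqrt{nT}/20$ less than $T$ times the best mean.

Any mechanism, together with bidders who learn about values only from outcomes, is a bandit policy. So $\OPT-\Wel\ge\sqrt{nT}/20$ on this instance. The same holds for $\OPT-\Rev$ whenever the bidders' total expected utility is nonnegative. The instance fits the stationary model, and it fits the forward-looking model with $\ell=1/2$ and $|\Theta|=n$. Hence Theorems~\ref{thm:adaptive} and~\ref{thm:forward} are optimal up to logarithmic factors, for fixed $D$ and fixed $\gamma<1$.

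\subsection{Scale-Free Payment Rules}

Call a payment rule \emph{scale-free} if $P_i=s_i^{1/p}G(a_i)$ for some $p>0$ and some function $G:(0,1)\to[0,\infty)$ with $\inf G=0$. The winners-pay, all-pay, truthful and discounted rules all have this form. In this class the first bound of Corollary~\ref{cor:rates} is tight, including its logarithm, even for revenue alone.

\begin{theorem}\label{thm:tight}
Fix an exponent and a scale-free payment rule. Suppose that for each vector of estimates the bidders play a fixed pure equilibrium in which equal estimates give equal bids. Let $E\ge1$ and $T\ge(4n)^8E$. Then the supremum of $\OPT-\Rev$, over all sequences of values and estimates with $\Err\le E$, is at least $\frac1{10}\sqrt{nTE\ln(T/E)}$.
\end{theorem}

\subsection{The Winners-Pay Rule with Increasing Exponents}

Finally, we return to the schedules suggested in \cite{wen15}. Under the winners-pay rule, a bidder who trails two equal rivals has a share exponentially small in $p$. The auction then inherits the weakness that Cesa-Bianchi et al.\ \cite{cesa17} found in Boltzmann exploration, and our proof adapts their argument.

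\begin{theorem}\label{thm:wp}
Consider the winners-pay auction in the stationary model with $n=3$, where each round's bids are a pure equilibrium for the current estimates. For every fixed sequence $0<p_1\le p_2\le\ldots$ there is a $c>0$ such that, for infinitely many $T$, some instance has $\OPT-\Wel\ge cT/\ln T$.
\end{theorem}

\section{Discussion}

We have shown that a discount on small shares lets one quasi-proportional auction both explore and extract. In the models of Theorems~\ref{thm:adaptive} and~\ref{thm:forward}, with bounded recall or with discounting, the auctioneer's worst-case loss is within a logarithmic factor of that of a planner who sees every outcome and keeps all of the surplus.

The auction relies on weak bidders bidding above their values. In a one-round equilibrium this is safe, since no winner pays more than her estimate. A bidder whose forecast is too high, however, can overpay. If bidders avoid this risk by bidding their estimates, Lemma~\ref{lem:rev} still guarantees a $1-\lambda$ fraction of the second-highest estimate.

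Several questions remain. We do not know whether the square-root rate is attainable without discounting, or with bidders who are forward-looking and also learn privately. Our theorems do not cover collusion or arbitrary no-regret algorithms. It would also be useful to close the $\log T$ gap in the stationary model, and to extend the discount to position auctions.

\newpage
\appendix
\begin{center}\textbf{\Large Appendices}\end{center}
\section{Proofs}

\subsection{Proof for Lemma~\ref{lem:avg}}

Fix a bidder with value $v$, and draw her outcomes in advance. Let $y$ be her estimate after the first $N$ of them, and let $\bar y=\Ex y=(Nv+1)/(N+2)$. Each outcome has variance at most $v$, so
\[
\Ex\big(\sqrt y-\sqrt{\bar y}\big)^2\le\frac{\mathrm{Var}(y)}{\bar y}\le\frac1{N+2},\qquad
\big(\sqrt{\bar y}-\sqrt v\big)^2\le|\bar y-v|\le\frac1{N+2}.
\]
Hence $\Ex(\sqrt y-\sqrt v)^2\le4/(N+2)$. Each $N\in\{0,\ldots,T-1\}$ occurs in at most one round that she wins. So she contributes at most $4\ln(T+1)$ to $\Err$. Only one bidder contributes to $\Err^*$. \qed

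\subsection{Proof for Lemma~\ref{lem:track}}

Divide the rounds into consecutive blocks $1,\ldots,m$ of length $D$, the last possibly shorter. Let $\theta_j$ be $p$ times the part of the sum $V$ with $t$ in block $j$, so that $\sum_j\theta_j=pV$. Between any two rounds in blocks $j',\ldots,j$, each $q_{i,t}$ changes by a factor of at most $\exp(\theta_{j'}+\ldots+\theta_j)$. Let $W_j$ and $Q_j$ be the maxima over block $j$ of $\sum_iw_{i,t}$ and $\sum_iq_{i,t}$. Let $r_j=W_j/Q_j$ and $W_0=0$.

\emph{Step 1: $r_j$ is seldom large.} Treat the forecast in round $1$ as zero. Every forecast in block $j$ is at most $\max(W_{j-1},W_j)$. By (\ref{eq:lip}), $F(q,s)\le q+s/(2n)$, so
\[
W_j\le Q_j+\tfrac12\max(W_{j-1},W_j).
\]
Therefore $r_1\le2$, and for $j\ge2$,
\[
r_j\le e^{\theta_{j-1}+\theta_j}\max\big(2,\,1+r_{j-1}/2\big).
\]
Let $\Phi_j=\ln\max(r_j,3)$. The quantity $\max(3,1+r/2)$ equals $3$ for $r\le4$ and is at most $3r/4$ for $r>4$. Hence
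\[
\Phi_j\le\Phi_{j-1}+\theta_{j-1}+\theta_j-\ln(4/3)\,\mathbf 1[r_{j-1}>4].
\]
Sum over $j$, using $\Phi_m\ge\Phi_1=\ln3$ and $1/\ln(4/3)<3.5$. At most $7pV$ indices $j<m$ have $r_j>4$.

Call block $j\ge3$ \emph{calm} if $r_{j-2},r_{j-1},r_j\le4$ and $\theta_{j-2}+\theta_{j-1}+\theta_j\le\ln(4/3)$. The first condition fails for at most $21pV+1$ blocks, and the second for at most $10.5pV$. Counting blocks $1$ and $2$, at most $3+32pV$ blocks are not calm.

\emph{Step 2: bids in a calm block $j$ are $9$-accurate.} Let $q_i$ be the value of $q_{i,t}$ in the first round of block $j$, and let $Q=\sum_iq_i$. Recall that $w_{i,t}\ge q_{i,t}$. Throughout blocks $j-2$, $j-1$ and $j$,
\[
\tfrac34q_i\le q_{i,t}\le\tfrac43q_i,\qquad \tfrac34(Q-q_i)\le s_{i,t}\le\tfrac{16}3Q .
\]
The forecasts in blocks $j-1$ and $j$ therefore obey the same bounds as $s_{i,t}$. Put $g_i=F(q_i,Q-q_i)\ge q_i$. In those two blocks, monotonicity, homogeneity and (\ref{eq:lip}) give
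\[
\tfrac34g_i\le w_{i,t}\le\tfrac{16}3F(q_i,Q)\le\tfrac{16}3\big(g_i+\tfrac14q_i\big)\le\tfrac{20}3g_i .
\]
So over those two blocks each $s_{i,t}$ varies by a factor of at most $80/9<9$. Every forecast in block $j$ lies between two of these values, and so is within a factor of $9$ of the realized $s_{i,t}$. \qed

\subsection{Proof for Theorem~\ref{thm:forward}}

Let $H_0=0$ and $H_k=1+\gamma H_{k-1}$, so that $H_T=H$. We prove by induction on the number $k$ of remaining rounds that an equilibrium exists, and that in every equilibrium all continuation payoffs lie in $[0,2\lambda H_k]$.

Fix a history with $k\ge1$ rounds left, and fix equilibrium play after the current round. Let $z_{ij}\in[0,2\lambda\gamma H_{k-1}]$ be bidder $i$'s expected discounted continuation payoff if $j$ wins now. It does not depend on the current bids, which are sealed. For $j\ne i$ we have $a_j=(1-a_i)w_j/s_i$. So bidder $i$'s payoff is
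\[
a_iy_i-P_i+\sum_ja_jz_{ij}=\bar z_i+a_i\tilde y_i-P_i,
\]
where
\[
\bar z_i=\sum_{j\ne i}\frac{w_j}{s_i}z_{ij},\qquad \tilde y_i=y_i+z_{ii}-\bar z_i .
\]
Neither $\bar z_i$ nor $\tilde y_i$ depends on her own bid. Also $|\tilde y_i-y_i|\le2\lambda H\le\ell/2$, so $\tilde{\mathbf y}\in[\ell/2,2]^n$. By the one-step deviation principle, the current bids complete an equilibrium exactly when they are the one-round equilibrium for the vector $\tilde{\mathbf y}$ that they induce.

Map a vector in $[\ell/2,2]^n$ to its one-round equilibrium, and then to the induced $\tilde{\mathbf y}$. This map is continuous by Theorem~\ref{thm:static}, so Brouwer's theorem gives existence. In any equilibrium the terms $a_i\tilde y_i-P_i$ are nonnegative. By Theorem~\ref{thm:static}, their sum is at most $\lambda\max_i\tilde y_i\le2\lambda$. Adding $\bar z_i$ completes the induction.

Now let $\kappa=2\lambda H/\ell$. Then $\tilde y_i\ge(1-\kappa)y_i$ and $y_i\ge\tilde y_i-\kappa$. Apply Lemma~\ref{lem:round} to the estimates $\tilde{\mathbf y}$, with $i=i^*$ and $v=(1-\kappa)v_{i^*}$:
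\[
\min\Big(R,\sum_ja_jy_j\Big)\ge v_{i^*}-\lambda-2\kappa-Ma_{i^*}\big(\sqrt{v_{i^*}}-\sqrt{y_{i^*}}\big)^2 .
\]
Shares depend only on the public history, so $\Ex\sum_ja_jy_j=\Ex\sum_ja_jv_j$. Summing over rounds gives $\Reg\le5\lambda HT/\ell+M\,\Err$.

Finally, $(\sqrt v-\sqrt y)^2$ is at most the Kullback--Leibler divergence $\mathrm{KL}(v\,\|\,y)$ between Bernoulli laws. The expectation of $\mathrm{KL}(v_{I_t,t}\,\|\,y_{I_t,t})$ is the mutual information between the value array and the outcome of round $t$, given the history and $I_t$. By the chain rule, these terms sum to at most the entropy of the prior. Hence $\Err\le\ln|\Theta|$. \qed

\subsection{Proof for Corollary~\ref{cor:patient}}

After any history, the expected value that a bidder will receive from cancelled rounds is independent of all strategies. So we may drop it from her payoff. Her continuation payoff is then a mixture of the payoff in the previous proof and a number in $[0,2\lambda\gamma H_{k-1}]$ that the current bids do not affect. Since $H\le T$, we have $4\lambda H\le\ell$, and the induction goes through unchanged. So does the bound $\Err\le\ln|\Theta|$.

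Apply Lemma~\ref{lem:round} with $i=i^*$ and $v=\tilde y_{i^*}$, and allow for cancellation. Each round's revenue and estimated welfare are at least $y_{i^*}-\rho-\lambda-2\kappa$. With $d=|\sqrt{v_{i^*}}-\sqrt{y_{i^*}}|$, we have $y_{i^*}\ge v_{i^*}-2d\ge v_{i^*}-\rho-d^2/\rho$. Bidder $i^*$ wins with probability at least $\rho/n$, so $\Ex\sum_td_t^2\le n\ln|\Theta|/\rho$. Therefore
\[
\Reg\le5\lambda T^2/\ell+2\rho T+n\ln|\Theta|/\rho^2 ,
\]
which gives the stated bound. \qed

\subsection{Proof for Theorem~\ref{thm:tight}}

Let $L$ be the supremum and let $\mu=2L/T$. Put $\sigma_i=s_i^{1/p}$ and $U(z)=\sup_{0<a<1}(za-G(a))$. The function $U$ is convex, nondecreasing and nonnegative on $z\ge0$. Write $U'$ for its right derivative.

A bidder can obtain any share in $(0,1)$. So her equilibrium utility is $\sigma_iU(y_i/\sigma_i)\ge0$, and $a_i$ is a subgradient of $U$ at $y_i/\sigma_i$. In particular $R\le\sum_ia_iy_i$. Constant, correct estimates have $\Err=0$. Hence $L\ge0$, and every vector of estimates with maximum $1/2$ has $R\ge(1-\mu)/2$ and total utility at most $\mu/2$.

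First let all estimates equal $1/2$, and let $z_0$ be the common value of $y_i/\sigma_i$. Then $1/n$ is a subgradient of $U$ at $z_0$, and
\begin{equation}\label{eq:rent}
U(z_0)\le\mu z_0/n .
\end{equation}

Next fix $\Delta\in(2n\mu,1)$, lower $y_n$ to $(1-\Delta)/2$, and let $a$ be the share of bidder $n$. Since $(1-\mu)/2\le R\le(1-a\Delta)/2$, we have $a<1/n$. The other bidders bid equally, so each bids more than bidder $n$, and $\sigma_n\ge\sigma_1$. By the subgradient inequality at $z_0$, each of them has utility at least $(1/2-\sigma_1z_0)/n$. Their total utility is at most $\mu/2$, so $2\sigma_1z_0\ge1-2\mu\ge1-\Delta/2$. It follows that
\[
\frac{y_n}{\sigma_n}\le z_0\frac{1-\Delta}{1-\Delta/2}\le z_0(1-\Delta/2),
\qquad\text{and so}\qquad U'\big(z_0(1-\Delta/2)\big)\ge a .
\]

To bound $a$ from below, hold these estimates fixed in all rounds. Let them be correct, except that bidder $n$ has value $(1+\Delta)/2$ in the first $\tau=\lfloor2L/\Delta\rfloor+1\le T$ rounds. Then $\OPT-\Rev\ge\tau\Delta/2>L$, so this instance must have $\Err>E$. On the other hand,
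\[
\Err=\tau a\big(1-\sqrt{1-\Delta^2}\big)\le\tau a\Delta^2\le(2L+1)a\Delta .
\]
Thus $a>E/((2L+1)\Delta)$. If $2n\mu<1$, then integrating and using (\ref{eq:rent}) gives
\[
\frac\mu n\ge\frac{U(z_0)-U(z_0/2)}{z_0}\ge\frac12\int_{2n\mu}^1\frac{E\,d\Delta}{(2L+1)\Delta}.
\]
So $L>0$, and
\begin{equation}\label{eq:L}
4L(2L+1)\ge nTE\ln\frac{T}{4nL}.
\end{equation}
This also holds trivially if $2n\mu\ge1$.

Let $x=T/E\ge(4n)^8$. If $L\le Ex^{3/4}$, then $T/(4nL)\ge x^{1/8}$. Now (\ref{eq:L}) forces $L\ge1$, and then $12L^2\ge nTE(\ln x)/8$. If instead $L>Ex^{3/4}$, then $L^2>TE\sqrt x\ge4nTEx^{3/8}\ge nTE\ln x$. In both cases $L\ge\frac1{10}\sqrt{nTE\ln x}$. \qed

\subsection{Proof for Theorem~\ref{thm:wp}}

Under the winners-pay rule, the first-order condition is $y_i=b_i\,g(a_i)$, where $g(a)=1+1/(p(1-a))$. So $y_i$ is proportional to $a_i^{1/p}g(a_i)$, which strictly increases in $a_i$.

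Let every outcome of bidders $1$ and $2$ equal $1/2$, so that their estimates stay at $1/2$. Whenever $y_3\le1/2$, we have $a_3\le1/3\le a_1=a_2\le1/2$. Then
\[
\frac{a_3}{a_1}=(2y_3)^p\Big(\frac{g(a_1)}{g(a_3)}\Big)^p,\qquad 1\le\Big(\frac{g(a_1)}{g(a_3)}\Big)^p\le\Big(1+\frac2p\Big)^p\le e^2 ,
\]
and hence
\begin{equation}\label{eq:third}
\tfrac13(2y_3)^p\le a_3\le\min\big(\tfrac13,\,4(2y_3)^p\big).
\end{equation}

Suppose first that $p_t\ge5\ln t$ for all large $t$. Give bidder $3$ Bernoulli outcomes with mean $3/4$. With probability $1/12$ she wins round $1$ and sees a zero. Her estimate then stays at $1/3$ until she wins again. By (\ref{eq:third}), her shares until then are at most $1/3$, and eventually at most $4t^{-2}$. So with positive probability she never wins again, and $\OPT-\Wel=\Omega(T)$.

Otherwise $p_T<5\ln T$ for infinitely many $T\ge2$. For such a $T$, let $\delta=1/(10\ln T)$, and let every outcome of bidder $3$ equal $(1-\delta)/2$. Then $1-\delta\le2y_3\le1$ throughout. Since $p_t\le p_T$ for $t\le T$, (\ref{eq:third}) gives $a_3\ge\frac13(1-\delta)^{5\ln T}\ge\frac16$ in every round. Hence $\OPT-\Wel\ge T\delta/12=T/(120\ln T)$. \qed

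\end{document}
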